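# Hyperspectral Super-Resolution in Polynomial Time up to the Identifiability Limit of the Block-Term Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hyperspectral super-resolution (HSR) reconstructs an image that is sharp in both space and wavelength from a hyperspectral image and a multispectral image. Under the block-term model with rank-$(L_r,L_r,1)$ terms (the LL1 model), existing HSR guarantees say that a global solution of a nonconvex, noise-free problem is correct when the abundance maps have small rank. They do not say how far recovery remains computable, or whether it survives noise. This work answers both questions for random abundance maps whose singular values decay convexly to zero. *At all ranks below the limit of local identifiability*, large images can be recovered to any prescribed accuracy. Neither the number of matrix multiplications nor the required signal-to-noise ratio grows with the image size. The estimator is a matrix polynomial in the observed bands, with coefficients learned from the hyperspectral image. It needs no initialization and no knowledge of the endmembers, their number, or the ranks. A second version handles unknown spatial degradation. The proof rests on a new inequality in free probability: the best polynomial denoiser uses no more degrees of freedom than the model has parameters.

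## I. Introduction

A hyperspectral image (HSI) has many bands and coarse pixels. A multispectral image (MSI) of the same scene has fine pixels and few bands. HSR asks for the super-resolution image (SRI) from which both arise. When the scene contains more materials than the MSI has bands, linear inversion is impossible and spatial structure must be used.

Coupled tensor models supply such structure and come with recoverability theorems [2], [3]. Ding *et al.* [1] advocated the LL1 model [4], whose factors are the endmember spectra and their low-rank abundance maps. They proved that every exact solution of the coupled decomposition gives the true SRI under a Kruskal-type condition. Later work extended this approach to endmember variability [5] and unregistered images [6].

These theorems concern exact solutions for exact data. The optimization method of [1] is guaranteed only to approach stationary points. For square images, its uniqueness condition restricts the sum of the abundance ranks to about the image width, although parameter counting allows several times more. Uniqueness alone would not settle the larger range, since overcomplete tensor decompositions are widely believed to become hard long before they cease to be unique.

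This work shows that, for a natural random LL1 model, efficient and stable recovery extends over the whole locally identifiable range. It uses a prior suggested by the Schatten-$p$ regularizer of [1]: the singular values of an abundance map decrease gradually to zero.

**Contributions:**

- **Efficient recovery up to the identifiability limit.** If the Jacobian of the observation map is injective at one image size, then a cubic-time algorithm recovers large random images with any smaller relative ranks. It tolerates a constant level of arbitrary noise.
- **Explicit and semi-blind guarantees.** For square images with $K_M$ multispectral bands, the sum of the ranks can reach at least $(K_M-1)/2$ times the width. This remains true when the spatial degradation is unknown.
- **A degrees-of-freedom inequality.** We bound the sensitivity of the optimal polynomial estimator to noise, at every noise level. The bound forces the abundance maps to lie in the algebra generated by the observed bands.

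**Notation.** Bold letters denote vectors and matrices, underlined bold letters denote tensors, and $\circ$ is the outer product. In a von Neumann algebra with faithful finite trace $\tau$, we write $\langle x,y\rangle=\tau(y^*x)$ and $\|x\|_2^2=\langle x,x\rangle$. The symbols $\vee$ and $\wedge$ denote join and meet of projections, and $\operatorname{rk}x$ is the trace of the range projection of $x$. The conditional expectation $E_{\mathcal N}$ is the orthogonal projection onto a subalgebra $\mathcal N$.

## II. Background

### A. The Coupled LL1 Model

Let $\boldsymbol S_r\in\mathbb R^{I_M\times J_M}$ be abundance maps of ranks $L_r$, and let $\boldsymbol C=[\boldsymbol c_1,\dots,\boldsymbol c_R]\in\mathbb R^{K_H\times R}$ contain the endmembers. The SRI, HSI and MSI are

$$
\underline{\boldsymbol Y}_S=\sum_r\boldsymbol S_r\circ\boldsymbol c_r,\qquad
\underline{\boldsymbol Y}_H=\sum_r(\boldsymbol P_1\boldsymbol S_r\boldsymbol P_2^\top)\circ\boldsymbol c_r,\qquad
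\underline{\boldsymbol Y}_M=\sum_r\boldsymbol S_r\circ\boldsymbol P_M\boldsymbol c_r. \tag{1}
$$

Here $\boldsymbol P_1\in\mathbb R^{I_H\times I_M}$ and $\boldsymbol P_2\in\mathbb R^{J_H\times J_M}$ have full row rank. We assume that $\boldsymbol C$ has rank $R$ and that $\boldsymbol P_M\boldsymbol C$ has full row rank $K_M$, with $2\le K_M<R$.

We keep $\boldsymbol C$ and $\boldsymbol P_M$ fixed and let the image grow with a scale $n$:

$$(I_M,J_M,I_H,J_H)=n\,(m_1,m_2,h_1,h_2),$$

where $0<h_j<m_j$ are fixed integers.

### B. Existing Computational Guarantees

For equal ranks $L$ and $K_M<R$, the generic guarantees for eigenvalue-based LL1 algorithms collected in [7, Table 1.1] require $(R-1)L<\max(I_M,J_M)$. For generic rank-one terms, Koszul–Young flattenings reach total rank $(1-\varepsilon)(I_M+J_M)$ [8]. Polynomial-time HSR is also known for Tucker models of small multilinear rank [3] and under sparsity assumptions on the abundances [9].

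For a single low-rank matrix under dense random measurements, message-passing analyses and experiments indicate that recovery near the parameter count is possible [10], [11]. The operator in (1) is instead deterministic and has few bands. Free probability has been used to invert determined mixtures of images [12], and to describe optimal denoisers as matrix polynomials or conditional expectations [13], [14]. We adopt the latter viewpoint for an underdetermined problem.

### C. Large Images as Free Variables

The *dilation* of $\boldsymbol X\in\mathbb R^{I_M\times J_M}$ is the symmetric matrix $\begin{bmatrix}0&\boldsymbol X\\ \boldsymbol X^\top&0\end{bmatrix}$. Let $e_1,e_2$ be the projections onto its two blocks, and let $\mathcal D$ be their span.

Subalgebras containing $\mathcal D$ are *free over $\mathcal D$* if $E_{\mathcal D}(x_1\cdots x_l)=0$ whenever each $E_{\mathcal D}(x_i)=0$ and neighboring factors come from different subalgebras. Such a product is a *reduced word*.

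We use asymptotic freeness in the following form. Take independent bi-orthogonally invariant matrices with bounded norms and limiting singular value laws. Take also a bounded deterministic symmetric block-diagonal matrix whose blocks have limiting spectral laws. Then $n^{-1}\operatorname{tr}$ of every word in this matrix, the dilations, and $e_1,e_2$ converges in probability. The limit is a trace $\tau$, with $\tau(e_j)=m_j$, under which these matrices are free over $\mathcal D$.

The complex case is [15, Theorem 1.6]. The real case has the same limit, by the asymptotic freeness of Haar orthogonal matrices [16] applied to one orthogonal factor at a time. We use the same symbol for a matrix and its limit.

## III. Efficient Recoverability under the LL1 Model

### A. Problem Formulation

We make two assumptions.

**(A1) Abundances.** $\boldsymbol S_r=\boldsymbol U_r\boldsymbol\Sigma_r\boldsymbol V_r^\top$, where all $\boldsymbol U_r,\boldsymbol V_r$ are independent Haar orthogonal matrices. The $l$-th singular value is $\sigma_r(l/n)$. The profile $\sigma_r$ is continuous and convex on $[0,\infty)$, positive on $[0,\rho_r)$, and zero afterwards, with $0<\rho_r<\min(m_1,m_2)$.

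**(A2) Spatial degradation.** The singular values of $\boldsymbol P_1,\boldsymbol P_2$ stay in a compact subset of $(0,\infty)$ and have limiting distributions.

Thus $L_r/n\to\rho_r$. Assumption (A1) covers linear decay, as well as exponential or bounded power-law decay after soft thresholding.

A *perturbation of level $\zeta$* adds to each observed band an arbitrary matrix of spectral norm at most $\zeta$. It may depend on the image. A fixed $\zeta>0$ accommodates white Gaussian noise at a fixed signal-to-noise ratio, and also small full-rank modeling errors.

Call $(n;L_1,\dots,L_R)$ *locally identifiable* if the map $(\boldsymbol S_r)_r\mapsto(\underline{\boldsymbol Y}_H,\underline{\boldsymbol Y}_M)$, restricted to matrices of ranks $L_r$, has injective differential at some point. Here $\boldsymbol C$ is regarded as known. By a change of bases, the property does not depend on $\boldsymbol P_1,\boldsymbol P_2$. Define

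$$
\mathcal R=\{\boldsymbol\rho:\ 0<\rho_r<L_r/n\text{ for all }r,\text{ for some locally identifiable }(n;L_1,\dots,L_R)\}.
$$

Define $\mathcal R_M$ in the same way with the HSI omitted.

No generic uniqueness theorem can go beyond the closure of $\mathcal R$. Outside it, the differential is nowhere injective for large $n$. By the constant rank theorem, a generic SRI of those ranks then belongs to a continuum of SRIs with identical observations.

### B. Recoverability Analysis

The main result says that all of $\mathcal R$ is computationally accessible.

**Theorem 1.** *Assume (A1), (A2) and $\boldsymbol\rho\in\mathcal R$. For every $\varepsilon>0$ there are $d_0$ and $\zeta>0$, independent of $n$, with the following property. With probability tending to one as $n\to\infty$, for every perturbation of level $\zeta$, Algorithm 1 stops at a degree $d\le d_0$ and returns an estimate satisfying*

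$$\|\widehat{\underline{\boldsymbol Y}}_S-\underline{\boldsymbol Y}_S\|_F^2\le\varepsilon\,\|\underline{\boldsymbol Y}_S\|_F^2 .$$

*It uses $O(n^3)$ arithmetic operations. Its only inputs are the two images, the degradation matrices and $\varepsilon$.*

The spatial degradation is often poorly known, so we also treat the semi-blind problem.

**Theorem 2.** *Assume (A1), (A2) and $\boldsymbol\rho\in\mathcal R_M$. Then the conclusion of Theorem 1 holds for the algorithm of Section IV-C, which is not given $\boldsymbol P_1$ or $\boldsymbol P_2$.*

Appendix D proves both theorems. One Jacobian computation at one finite size certifies their rank hypotheses. The next result avoids even that computation.

**Proposition 1.** *Assume (A1) and (A2), with square images and equal ranks. Put $\lambda=\lim L/I_M$, $\alpha=I_H/I_M$ and $D=R-K_M$. Suppose that any $K_M$ columns of $\boldsymbol P_M\boldsymbol C$ are independent. The conclusion of Theorem 1 holds if some $\gamma\in(0,1-\lambda)$ satisfies*

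$$
(1-\alpha)\Big\lceil \frac D\gamma\Big\rceil+\alpha\max\Big\{D,\Big\lceil\frac{(1-\alpha)D}{\gamma}\Big\rceil\Big\}\le R\gamma. \tag{2}
$$

*In particular, it holds if*

$$R\lambda(2-\lambda)\le K_M-1+D\alpha\min(\alpha,\lambda). \tag{3}$$

*The conclusion of Theorem 2 holds under either condition with $\alpha$ replaced by $0$.*

For comparison, counting parameters and independent measurements shows that local identifiability requires

$$R\lambda(2-\lambda)\le K_M+D\alpha^2. \tag{4}$$

**Remark 1 (Scope).** These are average-case results on recovery to arbitrary accuracy in large images. They do not assert exact recovery at finite size, and the proof gives no explicit $d_0$ or $\zeta$. Assumption (A1) is stronger than genericity and does not impose nonnegativity. The converse in Section III-A concerns exact identifiability only.

**Remark 2 (Origins of the tools).** Appendix A uses Voiculescu's free difference quotients [19] and their partial traces, which also appear in [20]. Lemma 3 is a tracial analogue of Crawley-Boevey's rank formula for quiver representations [21]. Its proof adapts Linnell's commutator method as used in [22]. Deducing global information from a Jacobian condition at slightly larger rank is in the spirit of [23]. The principal new ingredients are Lemma 2 and its use in Theorem 3.

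## IV. Algorithm Design: Learning a Matrix Polynomial

### A. Reformulation

Let $s_r$ be the dilation of $\boldsymbol S_r$, and let $y_k=\sum_r[\boldsymbol C]_{k,r}s_r$ be that of the $k$-th SRI band. Put

$$b=\operatorname{diag}(\boldsymbol P_1^\dagger\boldsymbol P_1,\boldsymbol P_2^\dagger\boldsymbol P_2).$$

The available *letters* are $e_1,e_2,b$, the dilated MSI bands, and the matrices $by_kb$. The last are the dilations of $\boldsymbol P_1^\dagger\underline{\boldsymbol Y}_H(:,:,k)\boldsymbol P_2^{\dagger\top}$. Let $\mathcal N_0$ be the von Neumann algebra generated by the limits of these letters.

**Theorem 3.** *Assume (A1). If $\boldsymbol\rho\in\mathcal R$, then $s_r\in\mathcal N_0$ for every $r$. If $\boldsymbol\rho\in\mathcal R_M$, the same holds with $b$ replaced by $0$.*

Appendices A–C contain the proof, whose idea is as follows. Add a little noise to the observations. By Lemma 2, the best polynomial denoiser retains no more noise than would fit in the tangent space of the model. It can only achieve this if the singular subspaces of the abundance maps are themselves limits of polynomials in the data. Once these subspaces are known, the remaining problem is linear.

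Theorem 3 turns HSR into ridge regression. With $w$ ranging over words of length at most $d$ in the letters, set

$$
\mathcal J_d=\sum_k\min_{\boldsymbol\xi_k}\Big\{\Big\|y_k-\sum_w\xi_{k,w}w\Big\|_2^2+\frac1d\|\boldsymbol\xi_k\|^2\Big\}. \tag{5}
$$

Then $\mathcal J_d\to0$. The minimizers are $\boldsymbol\xi_k=(\boldsymbol\Gamma+\boldsymbol I/d)^{-1}\boldsymbol\beta_k$, where $\Gamma_{w,w'}=\tau(w^*w')$ and $\beta_{k,w}=\tau(w^*y_k)$.

### B. Learning the Coefficients from the HSI

*1) Moment conversion.* The vector $\boldsymbol\beta_k$ involves the unknown SRI, but only through its moments

$$\mu_S(k_1,\dots,k_{2l})=\tau(e_1y_{k_1}\cdots y_{k_{2l}}).$$

Indeed, freeness expresses every mixed moment of $b$ and the $y_k$ as a known polynomial in these numbers. The HSI supplies

$$\mu_H(k_1,\dots,k_{2l})=\tau(e_1ay_{k_1}ay_{k_2}\cdots ay_{k_{2l}}),$$

where for now $a=b$. Write $a_{j,l}=\tau(e_ja^l)/m_j$. For $l=1$ we have $\mu_H=a_{1,1}a_{2,1}\mu_S$. For $l\ge2$, with $k_{2l+1}=k_1$,

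$$
\begin{aligned}
\mu_H(\boldsymbol k)={}&(a_{1,1}a_{2,1})^l\mu_S(\boldsymbol k)
+m_1^{1-l}a_{1,l}\,a_{2,1}^l\prod_{i=1}^l\mu_S(k_{2i-1},k_{2i})\\
&+m_2^{1-l}a_{2,l}\,a_{1,1}^l\prod_{i=1}^l\mu_S(k_{2i},k_{2i+1})+Q_{\boldsymbol k}.
\end{aligned}\tag{6}
$$

Here $Q_{\boldsymbol k}$ is a known polynomial in SRI moments of order below $2l$ and in the $a_{j,i}$ with $i<l$; see Appendix D. When $a=b$, we know $a_{j,l}=h_j/m_j$. Hence (6) can be solved for $\mu_S$ one order at a time.

> **Algorithm 1.** For $d=1,2,\dots$:
>
> 1. Form the words of length at most $d$ and their empirical Gram matrix $\boldsymbol\Gamma$, using $n^{-1}\operatorname{tr}$.
> 2. Compute the empirical HSI moments up to order $d+1$. Convert them by (6), and evaluate $\boldsymbol\beta_k$ and $\mathcal E=\sum_k\tau(y_k^2)$.
> 3. Set $\boldsymbol\xi_k=(\boldsymbol\Gamma+\boldsymbol I/d)^{-1}\boldsymbol\beta_k$.
> 4. If $\mathcal E-\sum_k\boldsymbol\beta_k^\top\boldsymbol\xi_k\le\varepsilon\mathcal E/4$, stop. Return the upper right block of $\sum_w\xi_{k,w}w$ as band $k$.

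*2) Complexity.* The number of words is exponential in $d$ but independent of $n$. Each costs at most $d$ matrix multiplications.

### C. Algorithm for Unknown Spatial Degradation

Use only $e_1,e_2$ and the MSI bands as letters. The raw HSI supplies $\mu_H$ for the unknown element $a=\operatorname{diag}(\boldsymbol P_1^\top\boldsymbol P_1,\boldsymbol P_2^\top\boldsymbol P_2)$. We first determine the moments of $a$.

For linear combinations of MSI bands, both $\mu_S$ and $\mu_H$ are observed. The latter is obtained by applying $\boldsymbol P_M$ to the HSI. Scaling $\boldsymbol P_1$ and $\boldsymbol P_2$ reciprocally leaves the data unchanged, so we may set $a_{2,1}=1$. The second moments then give $a_{1,1}$.

Orthonormalize the first two MSI bands with respect to $\mu_S(\cdot,\cdot)$, obtaining $z,z'$. For the sequence $(z,z,z',\dots,z')$, the first product in (6) equals one and the second vanishes. This determines $a_{1,l}$ from observed and lower-order quantities. The sequence $(z',z,z,z',\dots,z')$ similarly determines $a_{2,l}$. Algorithm 1 now applies.

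## V. Numerical Comparison of the Guarantees

Table I evaluates the bounds for square images with $\alpha=1/4$. The entries are truncated values of the formulas, not simulation results.

**Table I.** Guaranteed range of $L/I_M$ for large images.

| $(R,K_M)$ | Uniqueness, [1, Thm. 1] | Efficient, by (2) | Upper bound (4) | Semi-blind uniqueness, [1, Thm. 2] | Semi-blind efficient, by (2) |
|---|---|---|---|---|---|
| (8, 4) | 0.142 | **0.281** | 0.315 | 0.035 | **0.250** |
| (16, 6) | 0.071 | **0.230** | 0.234 | 0.017 | **0.187** |
| (30, 10) | 0.038 | **0.200** | 0.209 | 0.009 | **0.166** |

The second row has the material count, band count and downsampling ratio of the Indian Pines experiment in [1]. There $\gamma=10/13$ satisfies (2), so the total rank $RL$ can approach $3.69\,I_M$.

## VI. Conclusion

For random abundance maps with convex singular value profiles, LL1-based HSR can be solved stably and in polynomial time throughout the locally identifiable range. The HSI provides enough information to learn the reconstruction map. Two questions remain open: explicit bounds on the degree, and profiles with a jump at the last nonzero singular value. Products of thin Gaussian factors have such a jump, and Lemma 1 does not cover them.

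## References

[1] M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," arXiv:2006.10248, 2020.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, 2018.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, 2020.

[4] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms—Part II," *SIAM J. Matrix Anal. Appl.*, 2008.

[5] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489.

[6] J. Song, S. Shrestha, and X. Fu, "Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability," arXiv:2603.21510.

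[7] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423.

[8] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul–Young flattenings," *Proc. FOCS*, 2025.

[9] Q. Li, W.-K. Ma, and Q. Wu, "Hyperspectral super-resolution: Exact recovery in polynomial time," *Proc. IEEE SSP*, 2018.

[10] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *PNAS*, 2018.

[11] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," *Proc. NeurIPS*, 2024.

[12] H. Wu and R. R. Nadakuditi, "Free component analysis: Theory, algorithms & applications," arXiv:1905.01713.

[13] G. Semerjian, "Matrix denoising: Bayes-optimal estimators via low-degree polynomials," arXiv:2402.16719.

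[14] M. Février, A. Nica, and K. Szpojankowski, "Free denoising via overlap measures and c-freeness techniques," arXiv:2412.20792.

[15] F. Benaych-Georges, "Rectangular random matrices, related convolution," arXiv:math/0507336.

[16] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, 2006.

[17] R. Speicher, "Combinatorial theory of the free product with amalgamation and operator-valued free probability theory," *Mem. Amer. Math. Soc.*, 1998.

[18] D. Shlyakhtenko, "$A$-valued semicircular systems," *J. Funct. Anal.*, 1999.

[19] D. Voiculescu, "The analogues of entropy and of Fisher's information measure in free probability theory, V," *Invent. Math.*, 1998.

[20] Y. Dabrowski, "A note about proving non-$\Gamma$ under a finite non-microstates free Fisher information assumption," *J. Funct. Anal.*, 2010.

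[21] W. Crawley-Boevey, "On homomorphisms from a fixed representation to a general representation of a quiver," *Trans. Amer. Math. Soc.*, 1996.

[22] T. Mai, R. Speicher, and S. Yin, "The free field: Realization via unbounded operators and Atiyah property," *J. Funct. Anal.*, 2023.

[23] A. Casarotti and M. Mella, "From non-defectivity to identifiability," *J. Eur. Math. Soc.*, 2023.

## Appendix A. The Degrees-of-Freedom Inequality

We work in the limit algebra and allow $b=0$. Let $\mathcal B$ be generated by $\mathcal D$ and $b$. The support projection $p_r$ of $s_r$ commutes with $e_j$ and satisfies $\tau(p_re_j)=\rho_r$. The normalized parameter count of the $r$-th map is

$$\Delta_r=\rho_r(m_1+m_2-\rho_r).$$

Let $\Pi_0$ be the orthogonal projection onto the row space of $\boldsymbol P_M\boldsymbol C$. On $R$-tuples, define the orthogonal projection

$$\Pi x=\Pi_0x+(1-\Pi_0)\,bxb,$$

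where $b$ acts componentwise. Since $\boldsymbol C$ has full column rank, $\mathcal N_0$ is generated by $\mathcal B$ and the components of $\Pi s$.

Adjoin $g_1,\dots,g_R$, the limits of dilations of independent matrices with i.i.d. $N(0,1/n)$ entries. These are semicircular elements, free over $\mathcal D$ from each other and from everything else. Their covariance map is

$$\eta(x)=\tau(e_2x)e_1+\tau(e_1x)e_2 .$$

Let $\mathcal P_t$ be the $*$-algebra generated by $\mathcal B$ and the components of $\Pi(s+tg)$. Let $\mathcal N_t$ be its weak closure, and put $E_t=E_{\mathcal N_t}$.

For the rest of this appendix, fix $r$ and drop that index. Let $\mathcal A$ be the algebra generated by $\mathcal D$ and $s$. Let $\mathcal M'$ be generated by $\mathcal B$, the other abundance maps, and all the noise variables. On monomials in $s$ and elements of $\mathcal M'$, define

$$
Tx=\sum_{x=x'sx''}x'\eta(x''),\qquad Hx=\rho x+\sum_{x=x'sx''}x'\eta(x''s).
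$$

The sums run over the occurrences of $s$. Both maps respect the relation $e_1s=se_2$, so they extend linearly to polynomials. Both preserve $\mathcal P_t$: in a product of its generators, the part preceding an occurrence of $s$ again belongs to $\mathcal P_t$, and $\eta$ takes values in $\mathcal D$.

**Lemma 1.** *There is a nonnegative integrable function $\theta$ of $s$, supported on $p$, with $\tau(\theta)=2\rho^2$ and the following property. Put $v=\theta+\sum_j(m_j-\rho)pe_j$. Then all polynomials $x,y$ satisfy*

$$\langle xs,Ty\rangle+\langle Hx,y\rangle=\tau(y^*xv), \tag{7}$$

$$2\operatorname{Re}\langle Hx,xp\rangle\ge\tau(x^*x\theta). \tag{8}$$

*Proof.* **Construction of $\theta$.** Let $\nu$ be the symmetrization of the image of Lebesgue measure on $[0,\rho]$ under $\sigma$. The inverse of $\sigma$ on $[0,\rho]$ is convex. Hence $\nu$ has an even density that is nonincreasing on $(0,\infty)$. It follows that $\nu=\int\omega_c\,d\kappa(c)$ for a positive measure $\kappa$, where $\omega_c$ is the uniform probability on $[-c,c]$. Set

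$$
\theta_c(z)=2z\ \mathrm{p.v.}\!\int\frac{d\omega_c(u)}{z-u}=\frac zc\log\Big|\frac{z+c}{z-c}\Big|\ge0,\qquad \theta=\int\theta_c\,d\kappa(c).
$$

This positivity is the purpose of the convexity assumption. For every polynomial $F$,

$$\iint\frac{zF(z)-uF(u)}{z-u}\,d\nu(z)d\nu(u)=\int F\theta\,d\nu. \tag{9}$$

Indeed, against $\omega_c\otimes\omega_{c'}$ the left integrand has integral $\frac12\int F\theta_{c'}d\omega_c+\frac12\int F\theta_c\,d\omega_{c'}$. Now integrate in $c,c'$. Tonelli's theorem with $F=1$ gives $\int\theta\,d\nu=\rho^2$ and justifies the general case.

The law of $s$ under $\tau(e_j\,\cdot)$ is $\nu^{(j)}=\nu+(m_j-\rho)\delta_0$. Since $\theta(0)=0$, we obtain $\tau(\theta)=2\rho^2$. Since $\theta$ is even, it commutes with $e_j$.

**The case $x,y\in\mathcal A$.** Cross terms between $\mathcal Ae_1$ and $\mathcal Ae_2$ vanish in (7) and (8). So let $x=f(s)e_j$ and $y=h(s)e_j$, and let $j'$ be the other index. Then $xs=sf(s)e_{j'}$, and

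$$
Ty=\int\frac{h(s)-h(u)}{s-u}\,d\nu^{(j)}(u)\,e_{j'},\qquad
Hx=\int\frac{sf(s)-uf(u)}{s-u}\,d\nu(u)\,e_j .
$$

With all integrals taken against $\nu$, this gives

$$
\begin{aligned}
\langle xs,Ty\rangle&=(m_j-\rho)\int f\,(\bar h-\bar h(0))+\iint zf(z)\frac{\bar h(z)-\bar h(u)}{z-u},\\
\langle Hx,y\rangle&=(m_j-\rho)\,\bar h(0)\int f+\iint\bar h(u)\frac{zf(z)-uf(u)}{z-u}.
\end{aligned}
$$

Adding and applying (9) to $F=f\bar h$ proves (7). Similarly,

$$
\begin{aligned}
2\operatorname{Re}\langle Hx,xp\rangle
&=\iint\frac{\bar f(z)\big(zf(z)-uf(u)\big)+f(u)\big(z\bar f(z)-u\bar f(u)\big)}{z-u}\\
&=\int|f|^2\theta+\Big|\int f\Big|^2,
\end{aligned}
$$

which proves (8).

**The general case.** Let $\mathcal W$ be the span of $\mathcal D$ and the reduced words in $\mathcal A,\mathcal M'$ whose last factor is in $\mathcal M'$. Every polynomial is a sum of terms $wf$ with $w\in\mathcal W$ and $f\in\mathcal A$.

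If the deleted $s$ lies in $w$, then $x''$ and $x''s$ are sums of reduced words, so $\eta$ annihilates them. Therefore

$$T(wf)=wTf,\qquad H(wf)=wHf.$$

Freeness also gives $\langle wf,w'f'\rangle=\tau(f'^*E_{\mathcal D}(w'^*w)f)$. This formula extends to integrable functions of $s$. By Gram–Schmidt in $\mathcal We_1$ and $\mathcal We_2$, we can write $x=\sum_iw_if_i$ and $y=\sum_iw_if_i'$ with

$$E_{\mathcal D}(w_i^*w_{i'})=\delta_{ii'}e_{j(i)},\qquad f_i,f_i'\in e_{j(i)}\mathcal A.$$

Each side of (7) and (8) is then the sum of the corresponding expressions for $f_i,f_i'$. ∎

**Lemma 2 (Degrees of freedom).** *For every $t>0$,*

$$\tau\big(E_t(s)\,g\big)\le2t\Delta. \tag{10}$$

*Moreover, $\|E_t(s^2g)\|_2\to0$ as $t\to0$.*

*Proof.* Let $\ell x=\sum_{x=x'gx''}x'\eta(x'')$. In the Fock space representation of $g$ over the algebra of the other variables [18], $\ell$ is the right annihilation operator. It is bounded on $L^2$, and $\ell+\ell^*$ is right multiplication by $g$.

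Elements of $\mathcal P_t$ depend on $s$ and $g$ only through $s+tg$. Thus $\ell=tT$ on $\mathcal P_t$. Consequently $T|_{\mathcal P_t}$ extends to a bounded operator on $L^2(\mathcal N_t)$, with

$$\langle Tx,y\rangle+\langle x,Ty\rangle=t^{-1}\tau(y^*xg),\qquad x,y\in\mathcal N_t. \tag{11}$$

Put $\hat s=E_ts$ and $\hat p=E_tp$. For $x,y\in\mathcal P_t$, we may replace $s$ by $\hat s$ in (7). By Kaplansky's density theorem, the resulting identity holds for all $y\in\mathcal N_t$. Take $y=x\hat p$. Since $Hx\in\mathcal N_t$, we have $\langle Hx,x\hat p\rangle=\langle Hx,xp\rangle$. Hence (8) gives

$$
\operatorname{Re}\langle x\hat s,T(x\hat p)\rangle\le\operatorname{Re}\tau(\hat px^*xv)-\tfrac12\tau(x^*x\theta). \tag{12}
$$

A second use of Kaplansky's theorem extends (12) to all $x\in\mathcal N_t$.

Because $-\|s\|\hat p\le\hat s\le\|s\|\hat p$, we can write $\hat s=\hat p^{1/2}\tilde s\hat p^{1/2}$. Here $\tilde s\in\mathcal N_t$ is self-adjoint and supported on the support of $\hat p$. For $u\in\mathbb R$ and $c>0$, let $\pi=1_{[c,1]}(\hat p)$ and apply (12) to

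$$x=e^{iu\tilde s}\,\hat p^{-1/2}\pi .$$

Then $\hat px^*x=\pi$ and $x^*x\ge\pi$. The right side of (12) is therefore at most $\tau(v)-\frac12\tau(\pi\theta)$. As $c\to0$, the projection $\pi$ increases to the support of $\hat p$, which dominates $p$. The bound thus tends to

$$\tau(v)-\tfrac12\tau(\theta)=\rho(m_1+m_2)-\rho^2=\Delta.$$

Writing $\phi=e^{iu\tilde s}\hat p^{1/2}$ and $\psi=\tilde s\phi$, we conclude that $\operatorname{Re}\langle\psi,T\phi\rangle\le\Delta$ for every $u$.

We finish as in the virial theorem of mechanics. We have $d\phi/du=i\psi$ and $\phi^*\psi=\hat s$. By (11),

$$
\begin{aligned}
\frac d{du}\operatorname{Im}\langle T\phi,\phi\rangle
&=\operatorname{Re}\langle T\psi,\phi\rangle-\operatorname{Re}\langle\psi,T\phi\rangle\\
&=t^{-1}\tau(\hat sg)-2\operatorname{Re}\langle\psi,T\phi\rangle\ \ge\ t^{-1}\tau(\hat sg)-2\Delta .
\end{aligned}
$$

The function being differentiated is bounded on $\mathbb R$. The constant on the right must therefore be nonpositive, which is (10).

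For the last assertion, (7) with $x=s$ gives $|\langle s^2,Ty\rangle|\le A\|y\|$, where $A=\|sv\|_1+\|Hs\|_1$ does not depend on $t$. Since $\ell(s^2)=0$, every $y\in\mathcal P_t$ satisfies

$$|\langle s^2g,y\rangle|=|\langle s^2,\ell y\rangle|\le At\|y\|.$$

Extend this to $y\in\mathcal N_t$ and take $y=E_t(s^2g)$. It follows that $\|E_t(s^2g)\|_2^2\le At\|s^2g\|$. ∎

## Appendix B. Transferring the Jacobian Condition to the Limit

In the next lemma all traces are normalized.

**Lemma 3.** *Let $w_i$ be finitely many projections in a tracial von Neumann algebra $\mathcal V$, and let $\gamma_i\in[0,1]$. Consider the condition*

$$\sum_i\gamma_i\operatorname{rk}(Fw_i)\ge\tau(F)\quad\text{for every projection }F\in\mathcal V. \tag{13}$$

*(a) If $\bigvee_iw_i\otimes f_i=1$ for some projections $f_i$ of traces at most $\gamma_i$, then (13) holds.*

*(b) If (13) holds, then $\bigvee_iw_i\otimes f_i=1$ for free projections $f_i$ of traces $\gamma_i$.*

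*Proof.* Given $F$, let $w_i'$ be the range projection of $Fw_i$. In (a) we have $F\otimes1=\bigvee_iw_i'\otimes f_i$, and (13) follows by subadditivity of the trace.

For (b), let $P=1-\bigvee_iw_i\otimes f_i$, and let $F$ be the support of $(\mathrm{id}\otimes\tau)(P)$. Then $P\le F\otimes1$, and so

$$P=F\otimes1-\bigvee_iw_i'\otimes f_i .$$

We claim that $z_i=(w_i'\otimes f_i)z_i$ and $\sum_iz_i=0$ force every $z_i$ to vanish.

Fix $j$, and consider the $L^2$ space of the algebra generated by the $f_i$. Let $\mathsf O$ project onto the scalars. Let $\mathsf P$ project onto the span of the reduced words whose last factor comes from $f_j$. For $i\ne j$, left multiplication by $f_i$ commutes with $\mathsf P$. Left multiplication by $f_j$ commutes with $\mathsf P+\mathsf O$.

Since $P(w_i'\otimes f_i)=0$, we obtain $P\mathsf Pz_i=0$ for $i\ne j$, and $P(\mathsf P+\mathsf O)z_j=0$. Summing gives $P\mathsf Oz_j=0$. Multiplying by $\mathsf O$ on the left and by $z_j^*\mathsf O$ on the right yields

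$$(\mathrm{id}\otimes\tau)(P)\cdot(\mathrm{id}\otimes\tau)(z_jz_j^*)=0 .$$

The first factor has support $F$, and the second is supported under $F$. Hence $z_j=0$, proving the claim.

Apply the claim to the columns of the kernel projection of the row operator $(w_i'\otimes f_i)_i$, restricted to the direct sum of these projections. That operator is injective, so the trace of the join is the sum of the traces. Thus $\tau(P)=\tau(F)-\sum_i\gamma_i\tau(w_i')\le0$, and $P=0$. ∎

Suppose now that $\boldsymbol\rho\in\mathcal R$, witnessed by $(n_0;L_1^0,\dots,L_R^0)$. Enlarge the algebra of each $s_r$ by a projection $p_r^+\ge p_r$ commuting with $e_1,e_2$, such that

$$\tau(p_r^+e_j)=L_r^0/n_0>\rho_r.$$

This corresponds to taking more columns of $\boldsymbol U_r$ and $\boldsymbol V_r$. Let $\mathcal M_0$ be the free product over $\mathcal D$ of these algebras and $\mathcal B$. Define

$$\mathcal Q=\mathbb C^{R\times R}\otimes e_1\mathcal M_0e_1\,\bar\otimes\,(e_2\mathcal M_0e_2)^{\rm op},\qquad \operatorname{Tr}=\operatorname{tr}\otimes\tau\otimes\tau .$$

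The tensor $x\otimes y$ represents the map $z\mapsto xzy$. The observation and tangent projections become

$$
\Pi=\Pi_0\otimes e_1\otimes e_2+(1-\Pi_0)\otimes be_1\otimes be_2,\qquad
\Lambda=1-\operatorname{diag}_r\big((1-p_r)e_1\otimes(1-p_r)e_2\big).
$$

Note that $\operatorname{Tr}\Lambda=\sum_r\Delta_r$. Define $\Lambda^+$ in the same way from the $p_r^+$. We claim that

$$(1-\Pi)\wedge\Lambda^+=0. \tag{14}$$

With $\boldsymbol E_{rr}$ denoting the diagonal matrix units, (14) is equivalent to

$$
(\Pi_0\otimes e_1\otimes e_2)\vee(\boldsymbol I\otimes be_1\otimes be_2)\vee\bigvee_r\big(\boldsymbol E_{rr}\otimes(1-p_r^+)e_1\otimes(1-p_r^+)e_2\big)=1. \tag{15}
$$

Local identifiability says precisely that (15) holds for certain finite matrices with the same normalized traces. In each corner $e_j\mathcal M_0e_j$, the projections in (15) are free. Parts (a) and (b) of Lemma 3 allow us to replace the finite projections by free ones, first in the third tensor factor and then in the second. This proves (14). For $\boldsymbol\rho\in\mathcal R_M$, the same argument applies with $b=0$.

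*Proof of Proposition 1.* Appendices C and D use the rank hypothesis only through (14), with $\tau(p_r^+e_j)>\rho_r$. Choose $p_r^+$ so that $(1-p_r^+)e_j$ has normalized trace $\gamma$. It suffices to prove (15).

On a finite probability space, take an event $B$ of probability $\alpha$ and a random set $\mathcal S\subset\{1,\dots,R\}$. Off $B$, let $\mathcal S$ be uniform among sets of size $\lceil D/\gamma\rceil$. On $B$, let it be uniform among sets of size $\max\{D,\lceil(1-\alpha)D/\gamma\rceil\}$. Condition (2) implies $D\le R\gamma$, so both sizes are at most $R$. It also implies $\Pr(r\in\mathcal S)\le\gamma$.

We verify (13) pointwise for the projections $\Pi_0$, $1_B\boldsymbol I$ and $1_{\{r\in\mathcal S\}}\boldsymbol E_{rr}$, with respective weights $1,\alpha,\gamma$. For a subspace $F\subset\mathbb C^R$, let $l=\dim(F\cap\ker\Pi_0)$. The first projection contributes $\dim F-l$, which suffices if $l=0$.

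Suppose $l\ge1$. Any $K_M$ columns of $\boldsymbol P_M\boldsymbol C$ are independent, so a vector in $\ker\Pi_0$ with $D$ zero coordinates vanishes. Hence at most $D-l$ coordinates vanish identically on $F\cap\ker\Pi_0$. The remaining projections therefore contribute at least

$$\gamma(|\mathcal S|-D+l)+\alpha l1_B\ \ge\ \gamma|\mathcal S|\,l/D+\alpha l1_B\ \ge\ l .$$

Lemma 3(b) gives (15) with the indicator functions in the second tensor factor. Another use of Lemma 3 replaces them by free projections.

Finally, bounding each ceiling by its argument plus one shows that (2) follows from

$$R\gamma^2\ge D\big(1-\alpha\min(\alpha,1-\gamma)\big)+\gamma.$$

Under (3), this holds strictly at $\gamma=1-\lambda$, and hence also for a slightly smaller $\gamma$. The semi-blind case is $\alpha=0$, $b=0$. ∎

## Appendix C. Proof of Theorem 3

Here $s$ and $g$ denote $R$-tuples. Put $\check g=e_1ge_2$. For $x\in e_1\mathcal M_0e_1$ and $y\in e_2\mathcal M_0e_2$, the covariance formula gives $\|x\check g_ry\|_2=\|x\|_2\|y\|_2$. Different indices $r$ give orthogonal vectors. Thus the action $\Xi\mapsto\Xi\check g$ extends to $\mathcal Q$, with

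$$\|\Xi\check g\|_2^2=\operatorname{Tr}(\Xi^*\Xi). \tag{16}$$

**Step 1: Much of the noise can be estimated.** The reflection $g\mapsto(2\Pi-1)g$ preserves the joint law of $g$ and $\mathcal M_0$, as it does for Gaussian matrices. It fixes $\mathcal N_t$. Hence

$$E_t\big((1-\Pi)g\big)=0. \tag{17}$$

Since $E_t$ commutes with $\Pi$ and $\langle\Pi s,g\rangle=0$, Lemma 2 gives

$$
2t\operatorname{Tr}\Pi=\langle\Pi(s+tg),g\rangle=\langle s+tg,E_tg\rangle\le2t\sum_r\Delta_r+t\|E_tg\|_2^2 .
$$

Also $\|E_tg\|_2^2=2\|E_t\check g\|_2^2$. Therefore, for all $t>0$,

$$\|E_t\check g\|_2^2\ge\operatorname{Tr}\Pi-\operatorname{Tr}\Lambda. \tag{18}$$

**Step 2: Some of the noise cannot be estimated.** Let $\mathcal Q_0\subset\mathcal Q$ be defined with $\mathcal N_0$ in place of $\mathcal M_0$. Set

$$\mathcal I=\{\Xi\in\mathcal Q_0:\ \|E_t(\Xi\check g)\|_2\to0\text{ as }t\to0\}.$$

By (16), $\mathcal I$ is closed in $\mathcal Q_0$ for the $L^2$ norm. Each element of $\mathcal P_0$ is within $O(t)$ in operator norm of an element of $\mathcal P_t$, and $E_t$ is a $\mathcal P_t$-bimodule map. So $\mathcal I$ is invariant under left multiplication by matrices of tensors of such polynomials. By density, it is a left ideal.

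By (17), $1-\Pi\in\mathcal I$. Let $\widetilde{\mathcal N}$ be generated by $\mathcal N_0$ and $g$, so that $\mathcal N_t\subset\widetilde{\mathcal N}$. Since $g$ is free from $\mathcal M_0$ over $\mathcal D$, the expectation onto $\widetilde{\mathcal N}$ agrees with $E_0$ on $\mathcal M_0$. Lemma 2 now gives

$$E_t\big(E_0(s_r^2)g_r\big)=E_t(s_r^2g_r)\to0 .$$

The same holds for the adjoints. Hence $\mathcal I$ contains the positive element

$$\Xi=(1-\Pi)+\operatorname{diag}_r\big(E_0(s_r^2)e_1\otimes e_2+e_1\otimes E_0(s_r^2)e_2\big).$$

It also contains its support $P=\lim_{k\to\infty}(\Xi+1/k)^{-1}\Xi$.

Let $p_r'\in\mathcal N_0$ be the support of $E_0(s_r^2)$. Then $p_r'\ge p_r$, because $\tau((1-p_r')s_r^2)=0$. Defining $\Lambda'$ from the $p_r'$, we have $P=(1-\Pi)\vee\Lambda'$. By (16),

$$\limsup_{t\to0}\|E_t\check g\|_2^2\le\operatorname{Tr}(1-P).$$

Together with (18), this yields

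$$\operatorname{Tr}P\le\operatorname{Tr}(1-\Pi)+\operatorname{Tr}\Lambda. \tag{19}$$

**Step 3: The column spaces lie in $\mathcal N_0$.** By (14), the projections $1-\Pi$ and $\Lambda'\wedge\Lambda^+$ have zero meet. Both lie under $P$. Thus (19) implies $\operatorname{Tr}(\Lambda'\wedge\Lambda^+)\le\operatorname{Tr}\Lambda$. On the other hand,

$$\Lambda'\wedge\Lambda^+\ge\Lambda+\operatorname{diag}_r\big((p_r'-p_r)e_1\otimes(p_r^+-p_r)e_2\big),$$

where the two summands are orthogonal projections. Since $(p_r^+-p_r)e_2\ne0$, we conclude that $p_re_1=p_r'e_1\in\mathcal N_0$.

**Step 4: The maps lie in $\mathcal N_0$.** Let $z_r=e_1(s_r-E_0s_r)e_2$. Step 3 gives $p_rz_r=z_r$. Since $\Pi_0s$ is observed, $\Pi_0z=0$. Therefore

$$Z=\big(z_rz_q^*\otimes(1-b)e_2\big)_{r,q}\in\mathcal Q$$

satisfies $\Pi Z=0$ and $\Lambda Z=Z$. By (14), $Z=0$. As $(1-b)e_2\ne0$, every $z_r$ vanishes. Finally, $s_r-E_0s_r=z_r+z_r^*=0$. ∎

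## Appendix D. Proofs of Theorems 1 and 2

**Derivation of (6).** Mixed cumulants of variables free over $\mathcal D$ vanish [17]. Thus $\mu_H(\boldsymbol k)$ is a sum over noncrossing partitions $\pi$ of the $2l$ factors $y_{k_i}$. Each term is a product of cumulants of the $y_{k_i}$ over the blocks of $\pi$ and moments of $a$ over the blocks of its Kreweras complement.

The $y_k$ are block off-diagonal, so only partitions with even blocks contribute. Each complementary block then contains copies of $a$ from a single corner, and has size at most $l$.

The one-block partition is the only source of an SRI moment of order $2l$. It gives the first term of (6), up to lower-order terms. For $l\ge2$, a complementary block has size $l$ only when $\pi$ is one of the two pairings of cyclic neighbors. These give the second and third terms. Everything else belongs to $Q_{\boldsymbol k}$.

**Convergence of the regression.** By Theorem 3, each $y_k$ is an $L^2$ limit of polynomials in the letters. Real coefficients suffice because all moments are real. The penalty in (5) tends to zero for each fixed polynomial, so $\mathcal J_d\to0$. Let $\mathcal E=\sum_k\tau(y_k^2)>0$, and fix $d_0$ with $\mathcal J_{d_0}<\varepsilon\mathcal E/8$.

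**Finite size and noise.** For $d\le d_0$, the algorithm uses finitely many normalized traces of words in matrices of bounded norm. By Section II-C, these traces differ from their noise-free limits by $O(\zeta)+o(1)$ with probability tending to one. The estimate is uniform over all perturbations of level $\zeta\le1$.

The moment conversion is smooth near these limits. So is the calibration of Section IV-C, because the second-moment matrix of the MSI bands is positive definite. The ridge solution is smooth because $\boldsymbol\Gamma+\boldsymbol I/d\succeq\boldsymbol I/d_0$. Consequently, the computed coefficients are within $O(\zeta)+o(1)$ of the minimizers of (5). The stopping statistic is within the same distance of $\mathcal J_d$.

For small $\zeta$ and large $n$, the algorithm therefore stops at some $d\le d_0$, and at that degree $\mathcal J_d\le\varepsilon\mathcal E/3$. The actual error of the output polynomial is again a combination of finitely many normalized traces. Taking its upper right block cannot increase the error, so

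$$n^{-1}\|\widehat{\underline{\boldsymbol Y}}_S-\underline{\boldsymbol Y}_S\|_F^2\le\mathcal J_d+O(\zeta)+o(1).$$

Since $n^{-1}\|\underline{\boldsymbol Y}_S\|_F^2\to\mathcal E/2$, the required bound follows once $\zeta$ is small enough. The computation involves a bounded number of products and pseudoinverses of matrices of size $O(n)$, and so takes $O(n^3)$ operations. ∎
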